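\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{geometry}

\title{Gradient flow from the SVD: a sharp sampling threshold for fast completion of random ill-conditioned matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Factorization methods for matrix completion are observed to break down on ill-conditioned matrices. We locate this breakdown for gradient flow on the unregularized least squares objective, started from the truncated SVD. The unknown $n\times n$ matrix has fixed rank, uniformly random singular vectors, unit spectral norm and condition number $\kappa$. Its entries are observed independently and without noise, $d$ per row on average, where $d$ exceeds a fixed power of $\log n$. If $d\ge(2+\epsilon)\kappa^2\log n$, then with high probability the flow converges exponentially to the matrix. If $d\le(2-\epsilon)\kappa^2\log n$ and $d\le\exp(\log^{0.9}n)$, then with high probability it reduces its initial error by at most a polylogarithmic factor during a time $n^{1-o(1)}$. In this range, fast recovery thus takes $(2+o(1))\kappa^2n\log n$ entries. The obstruction is a local conservation law, which forces the flow to solve a matching problem on the graph of observed entries.
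\end{abstract}

\section{Introduction}

Let $X$ be an unknown $n\times n$ matrix of known rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. We observe its entries on a set $\Omega\subset[n]\times[n]$, and write $\|A\|_{F(\Omega)}^2=\sum_{(i,j)\in\Omega}A_{ij}^2$. A standard way to recover $X$ is to solve
\begin{equation}\label{eq:LS}
\min_{U,V\in\mathbb R^{n\times r}}\|UV^\top-X\|_{F(\Omega)}^2
\end{equation}
by a descent method, started from the truncated SVD of the zero-filled data.

Bauch, Nadler and Zilber \citep{BNZ} compared several nonconvex methods with their algorithm \texttt{R2RILS}, on matrices with uniformly random singular vectors. Raising $\kappa$ from $1$ to $10$ had little effect on \texttt{R2RILS}, whereas the other methods needed many more entries or failed. In a run that they inspected, a Riemannian descent method made very slow progress, with a small error on the observed entries and a large error on the others. This raises two questions. Why does ill-conditioning harm descent methods, and how many entries does it cost them?

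Existing guarantees fall into two classes. In the first, $\kappa$ plays almost no role. Nuclear norm minimization \citep{CR} recovers a $\mu$-incoherent matrix from $O(\mu rn\log n)$ random entries \citep{Hariri,Yan}. Nonconvex methods that work through the spectrum in stages pay at most logarithmic factors in $\kappa$ \citep{HW,JN,CLY}. The difficulty is therefore not inherent in the completion problem.

The second class concerns methods that start from a single SVD. Here the bounds are polynomial in $\kappa$ \citep{KMO,SL,ZL,MWCC,CLL,ZN}. If the iterates are projected onto a set of incoherent matrices, a factor $\kappa^2$ suffices \citep{ZL}. Ma, Wang, Chi and Chen \citep{MWCC} showed that the projection can be dropped. For the unprojected iteration, the best explicit bound we know of is $O(\mu^2r^2\kappa^{14}n\log n)$ entries \citep{CLL}. These are all sufficient conditions. Failures of gradient methods have been proved on specially designed instances \citep{RC,YZLS}, but we are not aware of a lower bound in terms of $\kappa$ for typical matrices and random entries.

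\paragraph{Our Contributions}
We answer both questions for the gradient flow of \eqref{eq:LS}, at any fixed rank, for square matrices drawn as in \citep{BNZ}. Let $d$ be the expected number of observed entries per row, assume that it exceeds a fixed power of $\log n$, and normalize $\sigma_1=1$. The behavior of the flow changes at
\[
d=2\kappa^2\log n .
\]
Above this value the error decays like $e^{-t/(6\kappa)}$ (Theorem~\ref{thm:conv}). Below it, provided that $d\le\exp(\log^{0.9}n)$, the flow stalls for a time $n^{1-o(1)}$ with a persistent error on the unobserved entries (Theorem~\ref{thm:stall}). The threshold does not depend on the intermediate singular values. In terms of the oversampling ratio $|\Omega|/(r(2n-r))$, it is asymptotic to $\kappa^2\log n/r$. For this model, the exponent of $\kappa$ is thus exactly two, and the constant is sharp.

The results have limits. They concern continuous time, and the stall is not proved to last forever. They are asymptotic, and do not cover the constant oversampling ratios or the particular solvers tested in \citep{BNZ}. Whether \texttt{R2RILS} succeeds from the same start below the threshold is not addressed here.

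Section~\ref{sec:flow} describes the flow and the mechanism of the stall. Section~\ref{sec:theory} states the theorems and proves the lower bound. The remaining proofs are in the appendices.

\section{The Gradient Flow}\label{sec:flow}

Fix $r\ge2$ and let $X=U_*\Sigma V_*^\top$. Here $U_*,V_*$ are independent and uniformly distributed $n\times r$ matrices with orthonormal columns, and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ is deterministic and may depend on $n$. Each entry belongs to $\Omega$ independently with probability $p$, and $P_\Omega$ sets all other entries to zero. We write
\[
d=np,\qquad \ell=\log n,\qquad h=\ell^{0.9}.
\]
With $Z=UV^\top$, the gradient flow of $f=\frac1{2p}\|Z-X\|^2_{F(\Omega)}$ is
\begin{equation}\label{eq:flow}
\dot U=-RV,\qquad \dot V=-R^\top U,\qquad R=p^{-1}P_\Omega(Z-X).
\end{equation}

We view $\Omega$ as a bipartite graph whose vertices are the rows and columns, and denote the neighborhood of a vertex or a vertex set by $\Gamma(\cdot)$. Let $W$ be the $2n\times r$ matrix that stacks $U$ and $V$, and let $w_a$ be its row at vertex $a$. The \emph{mass} of $a$ is $m_a=\|w_a\|^2$, and $m(S)=\sum_{a\in S}m_a$. For vertices $a,b$ on opposite sides, $X_{ab}=X_{ba}$ denotes the corresponding entry, and likewise for other matrices.

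\vspace{1em}\noindent
{\bf Initialization.}
Let $Y=p^{-1}P_\Omega X$ and $E=Y-X$. If $\hat U\Lambda\hat V^\top$ is a rank $r$ truncated SVD of $Y$, the \emph{SVD start} $W_{\rm svd}$ has factors $\hat U\Lambda^{1/2}$ and $\hat V\Lambda^{1/2}$. In our range all degrees are $(1+o(1))d$, so the trimming of high degree vertices in \citep{KMO} has no effect.

\vspace{1em}\noindent
{\bf Balancedness.}
As is well known \citep{DHL}, Eq.~\eqref{eq:flow} conserves $U^\top U-V^\top V$. This matrix vanishes at the SVD start. Adding the usual penalty $\|U^\top U-V^\top V\|_F^2$ therefore leaves the trajectory unchanged.

\vspace{1em}\noindent
{\bf Spurious Singular Vectors.}
The largest rows and columns of $Y$ have norm about $\sigma_1\sqrt{2\ell/d}$. When this exceeds $\sigma_r$, the SVD start contains a component localized near such a vertex, which we call a hub. This locates the threshold. Localization at vertices of unusually high degree is a known phenomenon \citep{KMO,ADK}. Here its source is the Gaussian tail of the entries of $U_*$ and $V_*$.

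\vspace{1em}\noindent
{\bf A Matching Problem.}
A poor start does not by itself imply slow convergence, since the flow might erase the spurious component. However, it can erase mass only along edges, removing equal amounts at both ends. It must thus find a fractional matching between the excess masses of rows and columns, and it does so greedily. A hub first takes the same fraction of the mass of each of its neighbors. Some of these neighbors are then left with more mass than all vertices adjacent to them. Hall's condition fails, and the surplus is stranded.

\section{Theoretical Analysis}\label{sec:theory}

Lemma~\ref{lem:hall} makes the matching obstruction precise. Theorems~\ref{thm:stall} and~\ref{thm:conv} treat the two sides of the threshold, and Corollary~\ref{cor} combines them. Throughout, ``w.h.p.''\ means with probability tending to one as $n\to\infty$, over both $X$ and $\Omega$. The constant $C_0$ is absolute and sufficiently large. The positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $r$ and $\epsilon$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

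\begin{lemma}\label{lem:hall}
For any $X$ and $\Omega$, any solution of \eqref{eq:flow}, any vertex $a$ and any set $S$ of vertices on one side,
\[
\dot m_a\le\frac1{2p}\sum_{b\in\Gamma(a)}X_{ab}^2,\qquad
\frac{\mathrm d}{\mathrm dt}\big[m(S)-m(\Gamma(S))\big]\ge-\frac1{2p}\sum_{a\in\Gamma(S)}\sum_{b\in\Gamma(a)}X_{ab}^2 .
\]
In particular, solutions exist for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $J_{ab}=Z_{ab}(X_{ab}-Z_{ab})$, so that $J_{ab}\le X_{ab}^2/4$. By \eqref{eq:flow},
\begin{equation}\label{eq:flux}
\dot m_a=\frac2p\sum_{b\in\Gamma(a)}J_{ab}.
\end{equation}
This gives the first bound. In the derivative of $m(S)-m(\Gamma(S))$, the edges that meet $S$ cancel. Every other edge that meets $\Gamma(S)$ contributes $-2J_{ab}/p$.
\end{proof}

\begin{theorem}\label{thm:stall}
In the model of Section~\ref{sec:flow}, fix $\epsilon\in(0,1)$ and assume
\[
\ell^{C_0}\le d\le e^{h},\qquad d\le(2-\epsilon)\kappa^2\ell .
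\]
Then w.h.p.\ every solution of \eqref{eq:flow} with $\|W(0)-W_{\rm svd}\|_F\le n^{-1/10}\sqrt{\sigma_1}$ satisfies
\begin{equation}\label{eq:stall}
\|Z(t)-X\|_F\ge\frac{\sigma_1}{\ell\sqrt d}\qquad\text{for all }\ 0\le\sigma_1t\le ne^{-6h}.
\end{equation}
For $1\le\sigma_1t\le ne^{-6h}$, the same bound holds for $\|Z(t)-X\|_{F(\Omega^c)}$.
\end{theorem}

\begin{theorem}\label{thm:conv}
In the model of Section~\ref{sec:flow}, fix $\epsilon\in(0,1)$ and assume
\[
\ell^{C_0}\le d\le n,\qquad d\ge(2+\epsilon)\kappa^2\ell .
\]
Then w.h.p.\ the solution of \eqref{eq:flow} with $W(0)=W_{\rm svd}$ satisfies $\|Z(t)-X\|_F\le\sigma_1e^{-\sigma_rt/6}$ for all $t\ge0$.
\end{theorem}

\begin{corollary}\label{cor}
In the same model, let $\sigma_1=1$, $\ell^{C_0}\le\kappa^2\le e^{h/2}$ and $d\ge\ell^{C_0}$. W.h.p., the time needed to reach error $1/n$ from the SVD start is at most $6\kappa\ell=n^{o(1)}$ if $d\ge(2+\epsilon)\kappa^2\ell$, and at least $n^{1-o(1)}$ if $d\le(2-\epsilon)\kappa^2\ell$.
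\end{corollary}

\begin{remark}
The error of the SVD start is at most $2\sqrt{2r}\|E\|$, which is $O(\sigma_1\sqrt{\ell/d})$ by Lemma~\ref{lem:random} below. Thus \eqref{eq:stall} says that the flow gains at most a factor $O(\ell^{3/2})$. If $d\le\kappa^2/\ell^2$, the remaining error is at least $\sigma_r$.
\end{remark}

\begin{remark}\label{rem:step}
Under the assumptions of Theorem~\ref{thm:stall}, gradient descent with a customary step size is unstable. W.h.p., a single step of any size $\alpha\ge n^{-1/2}/\sigma_1$ from $W_{\rm svd}$ gives $\|Z\|_{F(\Omega)}\ge n^{1-o(1)}\sigma_1$.
\end{remark}

\begin{remark}
The two inequalities of Lemma~\ref{lem:hall} also hold for the Riemannian gradient flow on the manifold of rank $r$ matrices with the Frobenius metric, if $m_a$ is the squared norm of the corresponding row or column of $Z$. Indeed, $e_ie_i^\top Z$ and $Ze_je_j^\top$ are tangent at $Z$, which gives \eqref{eq:flux}. We do not prove the threshold for that flow.
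\end{remark}

By rescaling $X$, $W$ and $t$, we assume from now on that $\sigma_1=1$. Set
\[
\lambda_*=\sqrt{2\ell/d}.
\]
Then $\sigma_r^2\le(1-\epsilon/2)\lambda_*^2$ in Theorem~\ref{thm:stall}, and $\sigma_r^2\ge(1+\epsilon/2)\lambda_*^2$ in Theorem~\ref{thm:conv}. Let $\xi_a$ be $\sqrt n$ times the row of $U_*$ or $V_*$ at vertex $a$, and let $s_a=\|\Sigma\xi_a\|^2$. A \emph{hub} is a vertex with $s_a>2\ell-h$.

The proofs use two auxiliary lemmas, both proved in Appendix~\ref{app:aux}. The proof of Theorem~\ref{thm:conv} is in Appendix~\ref{app:conv}.

\begin{lemma}\label{lem:random}
If $\ell^{C_0}\le d\le n$, then w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] All vertices satisfy $\|\xi_a\|^2\le2\ell+\sqrt\ell$, so $|X_{ab}|\le3\ell/n$. There are at most $e^h$ hubs, and at least $r$ rows have $s_a\ge2\ell-\sqrt\ell$.
\item[(b)] All degrees are $(1+o(1))d$, and $\omega_a:=\sum_bY_{ab}^2=(s_a+O(\ell^{-10}))/d$ for all $a$.
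\item[(c)] $\|E\|\le(1+C\ell^{-1/4})\lambda_*$ and $\|EV_*\|_F+\|E^\top U_*\|_F\le\ell^{-1/4}\lambda_*$. After deleting the hubs, $E$ has norm at most $(1-\ell^{-0.1}/5)\lambda_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:start}
Under the assumptions of Theorem~\ref{thm:stall}, w.h.p.\ there is a set $\mathcal G$ of hubs whose balls of radius two are disjoint trees, with the following properties. The row $z_o$ of $W_{\rm svd}$ at $o\in\mathcal G$ has mass $x_o=\|z_o\|^2$, where
\begin{equation}\label{eq:masses}
\lambda_*e^{-2h}\le x_o\le C\lambda_*,\qquad\sum_{o\in\mathcal G}x_o\ge c\,\ell^{-0.2}\lambda_* .
\end{equation}
On the ball around $o$ there is a vector $\psi$, with $\psi_o=1$, such that the restriction of $W_{\rm svd}$ is within $\ell^{-20}\sqrt{x_o}$ of $\psi z_o^\top$ in Frobenius norm. Moreover, there is a set $S_o\subset\Gamma(o)$ such that, with $K_j=\Gamma(j)\setminus\{o\}$, $\pi=\|\psi_{S_o}\|^2$ and $\gamma=\|\psi_{\Gamma(o)}\|^2-1$,
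\begin{equation}\label{eq:profile}
\pi\ge c,\qquad\frac{0.4}\ell\le\gamma=o(1),\qquad
\sum_{j\in S_o}\|\psi_{K_j}\|^2\le\frac{0.13\,\pi}\ell,\qquad
\max_{j\in\Gamma(o)}\|\psi_{K_j}\|^2\le\ell^{-40}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Fix $o\in\mathcal G$, and write $x=x_o=n^{-o(1)}$ and $S=S_o$. We first show that $S$ violates Hall's condition after a short time.

Use the time variable $\tau=t/p$, and consider $0\le\tau\le\tau_1=\ell^5/x$. By Lemma~\ref{lem:hall}, no mass grows by more than $n^{-2+o(1)}$ on this interval. Hence, by Lemma~\ref{lem:start},
\[
m_o\le2x,\qquad m(\Gamma(o))\le2x,\qquad m(K_j)\le\ell^{-30}x\quad\text{for all }j\in\Gamma(o).
\]
Let $u=w_o$, and let $B$ have rows $w_j$, $j\in\Gamma(o)$. With primes denoting $\tau$-derivatives, Eq.~\eqref{eq:flow} reads
\begin{equation}\label{eq:star}
u'=-B^\top Bu+F_1,\qquad B'=-Buu^\top+F_2,\qquad\|F_1\|+\|F_2\|_F\le2\ell^{-30}x^{3/2}.
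\end{equation}
Indeed, the terms involving $X$ have total norm at most $n^{-1+o(1)}\sqrt x$. The only other term in row $j$ of $F_2$ is $-\sum_{i\in K_j}w_iw_i^\top w_j$, whose norm is at most $m(K_j)\|w_j\|$.

The propagator of $B'=-Buu^\top$ acts by right multiplication with a contraction. Also $B(0)=\psi_{\Gamma(o)}z_o^\top+O(\ell^{-20}\sqrt x)$. By Duhamel's formula there is thus a vector $z(\tau)$ with
\begin{equation}\label{eq:proportional}
B(\tau)=\psi_{\Gamma(o)}z(\tau)^\top+O(\ell^{-20}\sqrt x).
\end{equation}
Next, in the derivative of $B^\top B-uu^\top$ all terms cancel except those containing $F_1$ or $F_2$. Therefore
\begin{equation}\label{eq:localbalance}
B^\top B-uu^\top=\gamma z_oz_o^\top+O(\ell^{-20}x).
\end{equation}
Taking traces gives $m(\Gamma(o))\ge\gamma x-O(\ell^{-20}x)$. By \eqref{eq:proportional} and \eqref{eq:profile},
\begin{equation}\label{eq:early}
m(S)=\frac\pi{1+\gamma}\,m(\Gamma(o))+O(\ell^{-20}x)\ge\frac{0.35\,\pi x}\ell\qquad\text{on }[0,\tau_1].
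\end{equation}

Eqs.~\eqref{eq:star} and~\eqref{eq:localbalance} also give $m_o'\le-2m_o^2+O(\ell^{-20}x^2)$. If $m_o$ stayed above $x/\ell^2$, it would decrease by at least $\tau_1x^2/\ell^4=\ell x$, which is impossible. So $m_o\le x/\ell^2$ at some time $\tau_2\le\tau_1$. Since $\Gamma(S)=\{o\}\cup\bigcup_{j\in S}K_j$, Eq.~\eqref{eq:profile} shows that at this time $m(\Gamma(S))\le(0.13+o(1))\pi x/\ell$. Thus
\begin{equation}\label{eq:violation}
m(S)-m(\Gamma(S))\ge0.2\,\pi x/\ell\ge e^{-3h}\qquad\text{at }\tau=\tau_2 .
\end{equation}

We now return to the time $t$. At most $8d^3$ edges meet $\Gamma(S)$. By Lemma~\ref{lem:hall}, the left side of \eqref{eq:violation} decreases at a rate of at most $Cd^2\ell^2/n$. Up to time $ne^{-6h}$ it therefore loses at most $C\ell^2e^{-4h}=o(e^{-3h})$. Together with \eqref{eq:early}, this gives $m(S_o)\ge cx_o/\ell$ for all $0\le t\le ne^{-6h}$.

Sum over $\mathcal G$ and use \eqref{eq:masses}. At each such time, the part $\mathcal S$ of $\bigcup_oS_o$ on one of the two sides, say the columns, has mass at least $c\ell^{-1.2}\lambda_*$. The conserved matrix $U^\top U-V^\top V$ has norm $O(n^{-1/10})$, and $V^\top V\succeq V_{\mathcal S}^\top V_{\mathcal S}$. Hence the columns of $Z$ in $\mathcal S$ have squared Frobenius norm
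\[
\tr\big(V_{\mathcal S}U^\top UV_{\mathcal S}^\top\big)\ge\frac{m(\mathcal S)^2}r-Cn^{-1/10}m(\mathcal S)\ge\frac{m(\mathcal S)^2}{2r}.
\]
As $|\mathcal S|=n^{o(1)}$, the same columns of $X$ have norm at most $n^{-1/2+o(1)}$. So $\|Z-X\|_F\ge c\ell^{-0.7}/\sqrt d$, which implies \eqref{eq:stall}.

Finally, $2J_{ab}\le X_{ab}^2-(Z_{ab}-X_{ab})^2$. Summing \eqref{eq:flux} gives $\frac{\mathrm d}{\mathrm dt}\|W\|_F^2\le C\ell^2-4f$. Since $\|W(0)\|_F\le C$ and $f$ is nonincreasing, $f\le C\ell^2$ for $t\ge1$. Then $\|Z-X\|_{F(\Omega)}\le C\ell\sqrt p=n^{-1/2+o(1)}$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:step}]
Use the vector field \eqref{eq:star} at $\tau=0$, and put $A=\alpha x/p\ge n^{1/2-o(1)}$. One step gives $u_+=-A(z_o+o(\sqrt x))$ and $B_+=-A(\psi_{\Gamma(o)}z_o^\top+o(\sqrt x))$. The observed entries of the new iterate at $o$ form the vector $B_+u_+$, whose norm is $(1+o(1))A^2x\ge n^{1-o(1)}$.
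\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We use the leave-one-out method of \citep{AFWZ,MWCC,CLL} and a local contraction argument as in \citep{SL,ZL}. Two changes avoid the loss of powers of $\kappa$. Trajectories are compared through the time integral of the residual, with no appeal to strong convexity. Rows are controlled by an energy estimate outside the true subspaces.

Write $\sigma=\sigma_r$ and condition on $X$. By Lemma~\ref{lem:random}, for some $c_1=c_1(\epsilon)>0$,
\begin{equation}\label{eq:gap}
\|E\|\le(1-c_1)\sigma,\qquad\sigma\ge d^{-1/2}.
\end{equation}
The letter $L$ denotes a factor $C\ell^b$ with $b$ an absolute constant that does not depend on $C_0$. It may change between occurrences, and $C_0$ is chosen so that $L=o(d^{1/4})$ in all of them.

Let $M_{ij}=p^{-1}1_{(i,j)\in\Omega}-1$ and $|A|_\Omega=p^{-1/2}\|A\|_{F(\Omega)}$. W.h.p.,
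\begin{equation}\label{eq:iso}
\|M\|\le Cn/\sqrt d,\qquad|A|_\Omega=(1+o(1))\|A\|_F\ \text{ uniformly over }A=U_*A_1^\top+A_2V_*^\top.
\end{equation}
The first bound follows from \eqref{eq:BvH} below. The second is \citep[Theorem 4.1]{CR}, which bounds the distortion by $C\sqrt{\mu r\ell/d}$, with $\mu=O(\ell)$ here. By the Cauchy--Schwarz inequality, the entrywise product satisfies
\begin{equation}\label{eq:schur}
\|M\circ(AB^\top)\|\le\|M\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}.
\end{equation}

Define $\dist(W,\bar W)=\min_{Q\in O(r)}\|W-\bar WQ\|_F$. If $U^\top U=V^\top V$ and $\bar U^\top\bar U=\bar V^\top\bar V$, then
\begin{equation}\label{eq:procrustes}
\dist(W,\bar W)^2\le3\|UV^\top-\bar U\bar V^\top\|_F^2/\sigma_r(\bar U\bar V^\top).
\end{equation}
Indeed, \citep[Lemma 5.4]{Tu} states that $2(\sqrt2-1)\sigma_r(\bar W)^2\dist(W,\bar W)^2\le\|WW^\top-\bar W\bar W^\top\|_F^2$. For balanced factors the right side equals $4\|UV^\top-\bar U\bar V^\top\|_F^2-2\|U^\top\bar U-V^\top\bar V\|_F^2$, and $\sigma_r(\bar W)^2=2\sigma_r(\bar U\bar V^\top)$.

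\begin{lemma}\label{lem:perturb}
Let $A,B$ have $r$-th singular values at least $(1-c_1/2)\sigma$ and $(r+1)$-th singular values at most $(1-c_1)\sigma$, and let $\|A-B\|\le\sigma$. Let $A_r,B_r$ be their rank $r$ truncations and $U_B,V_B$ the top $r$ singular vectors of $B$. Then
\[
\|A_r-B_r\|_F\le C\big(\|(A-B)V_B\|_F+\|(A-B)^\top U_B\|_F\big).
\]
\end{lemma}
\begin{proof}
Replace $A,B$ by their symmetric dilations. Let $P,Q$ be their spectral projections for the $2r$ eigenvalues of largest modulus, and let $G=(A-B)Q$. The Davis--Kahan theorem gives $\|P(I-Q)\|_F=\|(I-P)Q\|_F\le2\|G\|_F/(c_1\sigma)$. Now
\begin{align*}
AP-BQ&=PG+PA(I-Q)-(I-P)BQ,\\
PA(I-Q)&=PG^\top(I-Q)+P(I-Q)A(I-Q),\\
(I-P)BQ&=A(I-P)Q-(I-P)G .
\end{align*}
Since $\|(I-Q)A(I-Q)\|\le2\sigma$ and $\|A(I-P)\|\le\sigma$, every term is $O(\|G\|_F)$.
\end{proof}

Let $W_*$ have factors $U_*\Sigma^{1/2}$ and $V_*\Sigma^{1/2}$. Let $W_\perp$ have factors $U_\perp=(I-U_*U_*^\top)U$ and $V_\perp=(I-V_*V_*^\top)V$. We track
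\[
D=Z-X,\qquad\delta=\dist(W,W_*),\qquad\theta=\|W_\perp\|_{2,\infty}\le\delta .
\]
For a vertex $a$, let $E^a$ be $E$ with row or column $a$ set to zero. Let $W^a$ be the SVD start computed from $X+E^a$. It is independent of the sampling at $a$. In the estimates we take $a$ to be a row, since columns are symmetric.

\begin{lemma}\label{lem:init}
W.h.p., $\delta(0)\le C\ell^{-1/4}\sqrt\sigma$, and both $\theta(0)$ and $q=\max_a\dist(W_{\rm svd},W^a)$ are at most $L\sqrt{\sigma/n}$.
\end{lemma}
\begin{proof}
The matrices $Y$ and $X+E^a$ have $r$-th singular value at least $\sigma-\|EV_*\|$, and $(r+1)$-th singular value at most $\|E\|$. So Lemma~\ref{lem:perturb} applies to them. With $A=Y$ and $B=X$, Lemma~\ref{lem:random}(c) and \eqref{eq:procrustes} give the bound on $\delta(0)$.

Let $\hat U^a\Lambda^a(\hat V^a)^\top$ be the truncated SVD of $X+E^a$. Then $U_\perp^a=(I-U_*U_*^\top)E^a\hat V^a(\Lambda^a)^{-1/2}$. As row $a$ of $E^a$ vanishes, row $a$ of $U^a_\perp$ has norm at most $C\sqrt{\ell\sigma/n}$. Consequently,
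\[
\theta(0)\le C\sqrt{\ell\sigma/n}+q,\qquad\|e_a^\top\hat U^a\|\le C\sqrt{\ell/n},\qquad
\|\hat V^a\|_{2,\infty}\le C\sqrt{\ell/n}+Cq/\sqrt\sigma .
\]
By independence and Bernstein's inequality, w.h.p.\ for all $a$,
\[
\|e_a^\top E\hat V^a\|\le L/\sqrt{nd}+L\|\hat V^a\|_{2,\infty}/d .
\]
Apply Lemma~\ref{lem:perturb} with $A=Y$ and $B=X+E^a$, followed by \eqref{eq:procrustes} and \eqref{eq:gap}. This gives
\[
q\le\frac C{\sqrt\sigma}\max_a\big(\|e_a^\top E\hat V^a\|+\|E\|\,\|e_a^\top\hat U^a\|\big)\le L\sqrt{\sigma/n}+Lq/\sqrt d .
\]
The last term is $o(q)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $\Theta=\ell^b\sqrt{\sigma/n}$, with $b\ge1$ an absolute constant for which $\theta(0)\le\Theta/2$. Let $t_*$ be the first time at which $\theta=\Theta$ or $\delta=\ell^{-1/5}\sqrt\sigma$. Put $T=6\ell/\sigma$ and $t_1=\min(t_*,T)$. We show in three steps that $t_*=\infty$.

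\medskip\noindent\emph{Step 1: contraction on $[0,t_*]$.}
At a given time, let $\bar W=W_*Q$ attain $\delta$, and write $\Delta=W-\bar W$ with factors $\Delta_U,\Delta_V$. Then
\[
\|\Delta\|_{2,\infty}\le\theta+C\sqrt{\ell/n}\,\delta\le L\sqrt{\sigma/n},\qquad\|W\|_{2,\infty}\le L/\sqrt n .
\]
Since $D=\Delta_UV^\top+\bar U\Delta_V^\top$, Eqs.~\eqref{eq:iso} and~\eqref{eq:schur} give
\begin{equation}\label{eq:entry}
\max_{i,j}|D_{ij}|\le L\sqrt\sigma/n,\qquad\|R-D\|=\|M\circ D\|\le L\sqrt{\sigma/d}.
\end{equation}
Furthermore, summing over rows $i$ and columns $j$,
\[
|\Delta_U\Delta_V^\top|_\Omega^2\le\sum_{i,j}(1+M_{ij})\|\Delta_i\|^2\|\Delta_j\|^2\le\delta^4+\|M\|\,\|\Delta\|_{2,\infty}^2\delta^2=o(\sigma\delta^2).
\]
By \eqref{eq:procrustes}, $\sigma\delta^2\le3\|D\|_F^2$. So $\Delta_U\Delta_V^\top$ is $o(\|D\|_F)$ in both $|\cdot|_\Omega$ and $\|\cdot\|_F$. Applying \eqref{eq:iso} to $D-\Delta_U\Delta_V^\top$ yields $|D|_\Omega=(1+o(1))\|D\|_F$. Differentiating with $Q$ held fixed, we obtain for almost every $t$
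\[
\frac{\mathrm d}{\mathrm dt}\delta^2\le-2\langle R,D+\Delta_U\Delta_V^\top\rangle\le-\|D\|_F^2\le-\sigma\delta^2/3 .
\]
In particular $\dot\delta\le-\sqrt{\sigma/12}\,\|D\|_F$. Hence
\begin{equation}\label{eq:decay}
\delta(t)\le\delta(0)e^{-\sigma t/6},\qquad\int_0^{t_*}\|D\|_F\,\mathrm dt\le C\delta(0)/\sqrt\sigma=o(1).
\end{equation}

\medskip\noindent\emph{Step 2: deleting a vertex.}
Let $f^a$ be the objective without the edges at $a$, viewed as a function of the remaining rows of $W$. Let $W^a(t)$ be its gradient flow from $W^a$. This trajectory is independent of the sampling at $a$. Rotate it by the fixed orthogonal matrix that best aligns $W^a$ with $W_{\rm svd}$, and let $k(t)$ be its Frobenius distance from $W(t)$ on the remaining rows. We claim that
\begin{equation}\label{eq:loo}
k(t)\le L\sqrt{\sigma/n}\qquad\text{on }[0,t_1].
\end{equation}

On these rows, $W$ follows the flow of $f^a$ with an additional force from the edges at $a$. By \eqref{eq:entry}, this force has norm at most $p^{-1}\sqrt{2d}\,\max|D_{ij}|\,\|w_a\|\le L\sqrt{\sigma/(nd)}$.

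Suppose that so far $k\le\ell^{b'}\sqrt{\sigma/n}$, for an absolute constant $b'$ chosen below. The Hessian of $f^a$ is the sum of a nonnegative form and the form $2\langle R^a,A_1A_2^\top\rangle$, where $R^a$ is the residual matrix without row $a$. It is thus bounded below by $-\|R^a\|$. Along the segment between the two trajectories, all row norms are at most $L/\sqrt n$. So $R^a$ changes along it by at most $p^{-1}\sqrt{2d}\,kL/\sqrt n\le L\sqrt{\sigma/d}$. By \eqref{eq:entry},
\[
\dot k\le\big(\|D\|_F+L\sqrt{\sigma/d}\big)k+L\sqrt{\sigma/(nd)} .
\]
The coefficient of $k$ has integral $o(1)$, by \eqref{eq:decay} and since $T\sqrt{\sigma/d}\le6\ell d^{-1/4}$. As $T/\sqrt d\le6\ell$, Gronwall's inequality gives $k\le2q+L\sqrt{\sigma/n}$. The exponent in this last $L$ does not depend on $b'$. Choosing $b'$ larger proves \eqref{eq:loo} by continuity.

\medskip\noindent\emph{Step 3: a single row.}
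Let $H=[\,V_*,\ V_\perp/\sqrt\sigma\,]$, define $H^a$ likewise from the rotated $W^a(t)$, and let $M_a=\mathrm{diag}(e_a^\top M)$. On $[0,t_1]$, the quantities $\|H\|_{2,\infty}$, $\|H^a\|_{2,\infty}$ and $\|H-H^a\|_F$ are at most $L/\sqrt n$. Since $\|e_a^\top M\|\le Cn/\sqrt d$,
\[
\|H^\top M_aH\|\le\frac L{\sqrt d}+\frac Ln\,\zeta_a(t),\qquad\zeta_a(t)=\frac{\|(H^a)^\top M_aH^a\|}{\|H^a\|_{2,\infty}^2}.
\]
The function $\zeta_a$ is defined for all $t$ and is unaffected by the rotation. Conditionally on the unrotated trajectory, Bernstein's inequality bounds the $2\lceil\ell\rceil$-th moment norm of $\zeta_a(t)$ by $Ln/\sqrt d$. By the inequalities of Minkowski and Markov, $\int_0^T\zeta_a^2\le TLn^2/d$ with probability at least $1-n^{-2}$. Thus w.h.p., for all $a$,
\begin{equation}\label{eq:gram}
\int_0^{t_1}\|H^\top M_aH\|^2\,\mathrm dt\le TL/d .
\end{equation}

Let $y$ be row $a$ of $U_\perp$. Since $(I-U_*U_*^\top)D=U_\perp V^\top$, Eq.~\eqref{eq:flow} gives
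\[
\dot y=-V^\top(Vy+\nu),\qquad\nu=(M\circ D)^\top(I-U_*U_*^\top)e_a .
\]
Put $\tilde V=V(V^\top V)^{-1/2}$. Completing the square, $\frac{\mathrm d}{\mathrm dt}\|y\|^2\le\frac12\|\tilde V^\top\nu\|^2$.

As $\sigma_r(V)\ge\sqrt\sigma-\delta$, we can write $\tilde V=HA$ with $\|A\|\le3$. Also $D^\top e_a=Hg$, where $g$ stacks $V_*^\top D^\top e_a$ and $\sqrt\sigma\,w_a$, so that $\|g\|\le L\sqrt{\sigma/n}$. Using $(M\circ D)^\top e_a=M_aD^\top e_a$ and \eqref{eq:entry},
\[
\|\tilde V^\top\nu\|\le L\sqrt{\sigma/n}\,\big(\|H^\top M_aH\|+d^{-1/2}\big).
\]
By \eqref{eq:gram} and \eqref{eq:gap}, on $[0,t_1]$,
\[
\theta^2\le\theta(0)^2+\frac{TL\sigma}{nd}\le\frac{\Theta^2}4+\frac L{\sqrt d}\cdot\frac\sigma n<\Theta^2 .
\]
Since $\delta$ is nonincreasing, this shows that $t_*>T$. For $T\le t\le t_*$, Eq.~\eqref{eq:decay} gives $\theta\le\delta\le\sqrt\sigma/n<\Theta$. Hence $t_*=\infty$, and $\|D\|_F\le3\delta\le e^{-\sigma t/6}$ for all $t$.
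\end{proof}

\section{Proofs of Auxiliary Lemmas~\ref{lem:random} and~\ref{lem:start}}\label{app:aux}

We use two known estimates for random matrices with at most $n$ rows and columns. Each holds with probability at least $1-n^{-10}$. First, if $A$ has independent centered entries bounded by $\beta$, and the variances in each row and column sum to at most $v$, then \citep[Corollary 3.12 and Remark 3.13]{BvH}
\begin{equation}\label{eq:BvH}
\|A\|\le C(\sqrt v+\beta\sqrt\ell).
\end{equation}
Second, if $0\preceq A_j\preceq\beta I$ are independent and $\|\sum_j\mathbb EA_j\|\le v$, the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp} gives
\begin{equation}\label{eq:chernoff}
\Big\|\sum_jA_j\Big\|\le v+C\sqrt{v\beta\ell}+C\beta\ell .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Write $U_*=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian, and similarly for $V_*$. Then w.h.p.\ $\|\xi_a-g_a\|\le n^{-1/4}$ for all $a$, where the $g_a$ are i.i.d.\ $\mathcal N(0,I_r)$. For $x\ge1$,
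\[
\mathbb P(\|g_a\|^2\ge x)\le Cx^{r/2}e^{-x/2},\qquad\mathbb P(g_{a,1}^2\ge x)\ge cx^{-1/2}e^{-x/2}.
\]
By Markov's inequality, w.h.p.
\begin{equation}\label{eq:count}
\#\{a:\|\xi_a\|^2\ge x\}\le\ell^rne^{-x/2}\qquad\text{for }x\in\{\sqrt\ell,\ 2000h,\ 2\ell-h,\ 2\ell+\sqrt\ell\}.
\end{equation}
As $\xi_{a,1}^2\le s_a\le\|\xi_a\|^2$, this and the lower tail bound give (a). By the law of large numbers, w.h.p.\ on each side
\begin{equation}\label{eq:moments}
\frac1n\sum_b\|\xi_b\|^4\le C,\qquad\frac1n\sum_bs_b\,\xi_b\xi_b^\top\succeq0.9I,\qquad\frac1n\sum_{\|\xi_b\|\le1/2}\xi_b\xi_b^\top\succeq cI .
\end{equation}

Now condition on $X$. For any fixed array with $|\varphi(a,b)|\le\ell^3$, Bernstein's inequality shows that w.h.p., for all $a$,
\begin{equation}\label{eq:average}
\Big|\frac1d\sum_{b\in\Gamma(a)}\varphi(a,b)-\frac1n\sum_b\varphi(a,b)\Big|\le\ell^{-10},
\end{equation}
where $b$ ranges over the opposite side. On an edge, $Y_{ab}=\xi_a^\top\Sigma\xi_b/d$. Taking $\varphi=1$ and $\varphi=(\xi_a^\top\Sigma\xi_b)^2$ gives (b).

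For (c), note that $|E_{ab}|\le3\ell/d$, and that the variances at vertex $a$ sum to at most $s_a/d$. Hence $\mathbb E\|EV_*\|_F^2\le(nd)^{-1}\sum_bs_b\|\xi_b\|^2\le C/d$, and likewise for $E^\top U_*$. Markov's inequality gives the second bound in (c).

The other two bounds follow once we show that, for a fixed $x\le3\ell$, the restriction of $E$ to the vertices with $s_a\le x$ has norm at most $(\sqrt{x+1}+C\ell^{1/4})/\sqrt d$. Call a vertex heavy if $\|\xi_a\|^2\ge\sqrt\ell$, and light otherwise. By \eqref{eq:count}, fewer than $\ell^{-10}n$ vertices are heavy. By \eqref{eq:BvH}, the light--light and heavy--heavy blocks have norm at most $C\ell^{1/4}/\sqrt d$.

The block of heavy rows and light columns has independent columns $E_j$, with $\sum_j\mathbb EE_jE_j^\top\preceq(x/d)I$. By \eqref{eq:average}, w.h.p.\ every vertex has at most $2\ell^{-10}d$ heavy neighbors, and then $\|E_j\|^2\le\beta=C\ell^{-8}/d$. Applying \eqref{eq:chernoff} to $E_jE_j^\top1_{\|E_j\|^2\le\beta}$ bounds the norm of this block by $\sqrt{(x+1)/d}$. The same holds for the block of light rows and heavy columns. These two blocks share no row or column, so their sum obeys the same bound.
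\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Condition on $X$. Bold letters denote symmetric dilations, indexed by the vertices. Let $\lambda_1\ge\dots\ge\lambda_r$ be the top eigenvalues of $\mathbf Y$. The columns of $W_{\rm svd}$ are corresponding eigenvectors, with squared norms $2\lambda_k$.

\medskip\noindent\emph{Step 1: geometry.}
W.h.p.\ the balls of radius $500$ around the hubs are disjoint and induce trees. Indeed, the expected number of paths with at most $1001$ edges that start at a hub, and end at another hub or at an earlier vertex of the path, is $O(e^{2h}d^{1001}/n)=o(1)$. Similarly, by \eqref{eq:count}, the probability that a non-central vertex of a ball has $\|\xi_a\|^2\ge2000h$ is $O(e^hd^{500}\ell^re^{-1000h})=o(1)$.

The $r$ rows in Lemma~\ref{lem:random}(a) are hubs, so these rows of $Y$ have disjoint supports. By Lemma~\ref{lem:random}(b), $\lambda_r\ge(1-C\ell^{-1/2})\lambda_*$.

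\medskip\noindent\emph{Step 2: mass on the hubs.}
In the column span of $W_{\rm svd}$, choose a unit vector $v$ orthogonal to the top $r-1$ eigenvectors of $\mathbf X$. Write $v=v_1+v_2$, with $v_1$ in the range of $\mathbf X$ and $v_2$ orthogonal to it. Let $P$ project onto the hubs. By Lemma~\ref{lem:random}(c),
\[
\lambda_r\le v^\top\mathbf Yv\le\sigma_r\|v_1\|^2+(1-\ell^{-0.1}/5)\lambda_*\|v_2\|^2+2\|E\|\,\|Pv_2\|+3\ell^{-1/4}\lambda_* .
\]
Since $\sigma_r\le(1-c)\lambda_*$, this forces $\|Pv_2\|\ge c\ell^{-0.1}$. Also $\|Pv_1\|\le n^{-1/2+o(1)}$. So the hubs have total mass at least $2\lambda_r\|Pv\|^2\ge c\ell^{-0.2}\lambda_*$.

Let $P'$ project onto the union of the balls, which has $n^{o(1)}$ vertices. Then $\|P'\mathbf Y\|\le\|P'\mathbf X\|+\|E\|\le2\lambda_*$. By the eigenvector equation, the balls have total mass at most $\sum_k2\lambda_k(2\lambda_*/\lambda_k)^2\le C\lambda_*$.

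Let $\mathcal G$ consist of the hubs $o$ with $x_o\ge\lambda_*e^{-2h}$ whose ball has mass at most $\ell x_o$. The other hubs have total mass $O(\lambda_*/\ell)$. This proves \eqref{eq:masses}.

\medskip\noindent\emph{Step 3: the start near a hub.}
Fix $o\in\mathcal G$. Let $\mathcal F$ be the set of vertices at distance $1$ to $499$ from $o$, and $\partial$ the set at distance $500$. Put $A=\mathbf Y_{\mathcal F\mathcal F}$ and $y=\mathbf Y_{\mathcal Fo}$.

On a rooted forest, $\mathbf Y=N+N^\top$, where $N$ maps parents to children. The columns of $N$ have disjoint supports and squared norms at most $\omega_a$. So by Step 1, the restriction of $\mathbf Y$ to $\mathcal F\cup\partial$ has norm at most $C\sqrt{h/d}\le C\ell^{-1/20}\lambda_*$. In contrast, $\|y\|=(1+o(1))\lambda_*$.

Let $v$ now be a column of $W_{\rm svd}$, with eigenvalue $\lambda$. Then
\[
v_{\mathcal F}=(\lambda-A)^{-1}y\,v_o+(\lambda-A)^{-1}\mathbf Y_{\mathcal F\partial}v_\partial .
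\]
In the Neumann series for the second term, only powers $A^k$ with $k\ge497$ reach distance two from $o$. On the ball of radius two, this term thus has norm at most $\ell^{-24}\|v_\partial\|$. The eigenvector equation at $o$ then gives
\[
|\phi(\lambda)v_o|\le2\lambda_*\ell^{-24}\|v_\partial\|,\qquad\phi(\lambda)=\lambda-y^\top(\lambda-A)^{-1}y .
\]
On $[\lambda_*/2,\infty)$ we have $\phi'\ge1$, and $\phi$ has a zero $\lambda_o=(1+o(1))\lambda_*$. So $|\lambda-\lambda_o||v_o|$ obeys the same bound.

Set $\psi_o=1$ and $\psi_{\mathcal F}=(\lambda_o-A)^{-1}y$. The map $\lambda\mapsto(\lambda-A)^{-1}y$ is $C/\lambda_*$-Lipschitz on this half line. Hence $v$ is within $C\ell^{-24}\|v_\partial\|$ of $\psi v_o$ on the ball of radius two. Summing over the $r$ columns and using $m(\partial)\le\ell x_o$ gives the claimed approximation by $\psi z_o^\top$.

\medskip\noindent\emph{Step 4: the profile.}
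The forest $\mathcal F$ consists of one tree for each $j\in\Gamma(o)$. On that tree, $\psi=(Y_{oj}/\lambda_o)\sum_{k\ge0}(A/\lambda_o)^ke_j$. Only even powers contribute at $j$, and only odd powers on $K_j$. Since $\|A\|=o(\lambda_o)$, we obtain, uniformly in $j$,
\[
\psi_j=\frac{Y_{oj}}{\lambda_o}(1+\beta_j),\qquad\beta_j=(1+o(1))\frac{\|Ae_j\|^2}{\lambda_o^2}=o(1),\qquad\|\psi_{K_j}\|^2\le(1+o(1))\psi_j^2\beta_j .
\]
Here $\|Ae_j\|^2=\omega_j-Y_{oj}^2=(s_j+o(1))/d$. With the unit vector $\eta=\Sigma\xi_o/\sqrt{s_o}$, it follows that
\[
\psi_j^2=(1+o(1))\frac{(\eta^\top\xi_j)^2}d,\qquad\beta_j=\frac{(1+o(1))s_j+o(1)}{2\ell}.
\]
In particular $\|\psi_{K_j}\|^2\le C\ell/d\le\ell^{-40}$.

The equation $\phi(\lambda_o)=0$ reads $\sum_j\psi_j^2/(1+\beta_j)=1$. Hence $\gamma=\sum_j\psi_j^2\beta_j/(1+\beta_j)=o(1)$. By \eqref{eq:moments} and \eqref{eq:average},
\[
\gamma=\frac{1+o(1)}{2\ell}\Big(\frac1d\sum_{j\in\Gamma(o)}(\eta^\top\xi_j)^2s_j+o(1)\Big)\ge\frac{0.4}\ell .
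\]
Finally, let $S_o=\{j\in\Gamma(o):\|\xi_j\|\le1/2\}$. The same two estimates give $\pi\ge c$. On $S_o$ we have $s_j\le1/4$, so $\beta_j\le(1+o(1))/(8\ell)$. Therefore $\sum_{j\in S_o}\|\psi_{K_j}\|^2\le0.13\,\pi/\ell$, which completes \eqref{eq:profile}.
\end{proof}

\end{document}
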